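# Regression in random design and the limits of adaptation for Bayesian warped wavelet estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian warped wavelet estimators shrink each empirical coefficient separately, using a noise level computed from the design. We determine all families of rate exponents that rules of this kind can attain simultaneously over Besov balls. Whatever the prior, no such rule is minimax, even up to a factor $n^{o(1)}$, on two balls $B^s_{2,\infty}$ with distinct smoothness indices below $1/2$. Blocks of logarithmic length do not help. The largest fraction of the minimax exponent attainable on all balls at once is $(2+\sqrt2)/4$ for the scale $B^s_{2,\infty}$, and $4/5$ for the full Besov scale. Every attainable family of exponents is attained by a posterior median. The large variance Gaussian prior with constant weights has maximal risk of exact order $(\log n)^{-1/(1-2s)}$ for $s<1/2$. Computing the noise level from the responses restores near-minimax adaptation on every ball.

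**Key words and phrases:** nonparametric regression, random design, warped wavelets, posterior median, separable rules, adaptation.

**MSC Subject Classification:** 62G08, 62G20, 62C10, 62C20.

## 1 Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent pairs satisfying
$$Y_i=f(X_i)+\varepsilon_i. \tag{1}$$
The errors are $N(0,\sigma^2)$, with $\sigma>0$, and are independent of the design. The $X_i$ have a known, continuous, strictly increasing distribution function $G$ on $[0,1]$.

Kerkyacharian and Picard [12] estimate $f$ by thresholding its empirical coefficients in the warped basis $\{\psi_{jk}(G)\}$. Their rates do not cover smoothness below $1/2$. Pham Ngoc [14] replaces thresholding by the posterior medians of [1, 2], taking as noise level the variance of each coefficient given the design. Theorem 2 of [14] (we refer throughout to the arXiv version) states that a large variance Gaussian prior gives the rate $(\log n/n)^{2s/(2s+1)}$ on $B^s_{2,\infty}(R)$, adaptively and without the restriction $s>1/2$. However, the constants in its proof depend on $\|f\|_\infty$, which is unbounded on that ball when $s<1/2$.

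This leads to our question. *Can any prior, or any rule that treats the empirical warped coefficients one at a time, adapt below smoothness $1/2$?*

The answer is no, and the reason is that the design is a second source of noise. On an interval where $f$ equals a large constant $A$, the fine coefficients vanish, but their estimates have size $A/\sqrt n$. A rule that looks at one coefficient cannot tell this plateau from a rough function of small amplitude.

Theorem 1 shows that the estimator of [14] has only a logarithmic rate for $s<1/2$, so the statement quoted above fails in that range. Theorem 2, our main result, gives necessary and sufficient conditions for rate exponents to be simultaneously attainable on an arbitrary family of Besov balls. Theorem 3 treats block rules. Theorem 4 removes the obstruction by changing the noise level.

The closest earlier lower bounds are those of Cai [7]. He showed that in white noise separable rules pay a logarithmic factor for adaptation, a factor which blocks of length about $\log n$ remove [6]. Chesneau [8] studied block thresholding in random design under a known bound on $\|f\|_\infty$. Without such a bound we find a power of $n$, which we compute exactly and which these blocks do not reduce.

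Baraud [4] and Birgé [5] discovered that unboundedness can change the $L_2$ rates of random design regression when $p<2$. Our obstruction is of a different kind: it occurs for $p=2$, where the minimax rate is the usual one. Averkamp and Houdré [3] studied thresholding under non-Gaussian errors, whereas the errors here are Gaussian. The remedy in Theorem 4 borrows the idea of random thresholds from density estimation [11, 15].

Section 2 describes the bases and the estimators, and Section 3 the function classes. The results are stated in Section 4 and discussed in Section 5. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Warped bases

Let $\{\psi_{jk}:j\ge-1,\ 0\le k<2^j\}$ be a periodized orthonormal wavelet basis of $L_2[0,1]$, with $\psi_{-1,0}=1$. For $j=-1$ we read $2^j$ as $1$. The mother wavelet $\psi$ is bounded, has integral zero and is supported in $[0,N]$ for an integer $N$. With $I_{jk}=2^{-j}[k,k+N)$ modulo 1, we have almost everywhere
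$$|\psi_{jk}|\le C2^{j/2}\mathbf 1_{I_{jk}},\qquad \sum_k\mathbf 1_{I_{jk}}\le N. \tag{2}$$
For Theorem 4 we also assume $\|\psi(\cdot+z)-\psi\|_2^2\le C|z|$. This holds for the Haar wavelet and for Lipschitz wavelets.

Put $U_i=G(X_i)$, which is uniform, and $h=f\circ G^{-1}$. The warped coefficients and their unbiased estimates are
$$\beta_{jk}=\int_0^1h\psi_{jk},\qquad \hat\beta_{jk}=\frac1n\sum_{i=1}^n\psi_{jk}(U_i)Y_i.$$
The loss of $\tilde f=\sum\tilde\beta_{jk}\psi_{jk}(G)$ is
$$\|\tilde f-f\|_G^2=\int(\tilde f-f)^2\,dG=\sum_{j,k}(\tilde\beta_{jk}-\beta_{jk})^2.$$
It is equivalent to the usual $L_2$ loss when the design density is bounded above and below.

### 2.2 Priors and estimators

Let $y\sim N(\beta,\gamma^2)$ and $\beta\sim\pi N(0,\tau^2)+(1-\pi)\delta_0$, with prior odds $w=\pi/(1-\pi)$. Set
$$\nu=\frac{\tau^2}{\tau^2+\gamma^2},\qquad \Lambda=\log\frac{\sqrt{1+\tau^2/\gamma^2}}{w},\qquad \eta=\exp\Big(\Lambda-\frac{\nu y^2}{2\gamma^2}\Big).$$
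The posterior median [1] is
$$M(y;\gamma,\tau,w)=\operatorname{sign}(y)\Big(\nu|y|-\gamma\sqrt\nu\,\Phi^{-1}\Big(\frac{1+\min(\eta,1)}2\Big)\Big)_+.$$
Below, $\gamma=0$ can occur only together with $y=0$, and we then put $M=0$.

#### 2.2.1 Noise level computed from the design

As in [14], let
$$\gamma_{jk}^2=\frac{\sigma^2}{n^2}\sum_i\psi_{jk}^2(U_i),\qquad \tau^2=(n\log n)^{-1/2}.$$
Given a last level $J$ and numbers $T_j>0$, define
$$\tilde\beta_{jk}=M(\hat\beta_{jk};\gamma_{jk},\tau,e^{-T_j^2})\ \ (j\le J),\qquad \tilde\beta_{jk}=0\ \ (j>J). \tag{3}$$
The large variance estimator $\check f$ of [14] has $J=\lfloor\log_2(n/\log n)\rfloor$ and constant odds $w$, with $n^{-q_1/2}\le w\le n^{-q_2/2}$ for some $q_1\ge q_2>0$.

#### 2.2.2 Noise level computed from the responses

Let $J^*=\lfloor\log_2(n/\log^2n)\rfloor$. For a constant $K$, let $f^\dagger$ have coefficients
$$\beta^\dagger_{jk}=M(\hat\beta_{jk};v_{jk},\sqrt n\,v_{jk},n^{-K}),\qquad v_{jk}^2=\frac{2^j}{n^2}\sum_iY_i^2\mathbf 1_{I_{jk}}(U_i), \tag{4}$$
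for $j\le J^*$, and zero coefficients above. This estimator does not use $\sigma$.

### 2.3 Local rules

A rule is **coefficientwise** if
$$\tilde\beta_{jk}=\delta_{jk}(\hat\beta_{jk};X_1,\dots,X_n).$$
It is a **block rule of width** $L\ge1$ if
$$\tilde\beta_{jk}=\delta_{jk}\big((\hat\beta_{jl})_{|l-k|\le L}\big),$$
with indices taken modulo $2^j$. In both cases the $\delta_{jk}$ are arbitrary measurable functions. They may depend on $n$, $G$, $\sigma$ and the family of balls under study.

A rule is **local** if it is coefficientwise or is a block rule of width $n^{o(1)}$. The first class contains every rule obtained from the working model $\hat\beta_{jk}\sim N(\beta_{jk},\gamma_{jk}^2)$ of [14] with fixed independent priors and an additive loss.

## 3 Functional spaces

Fix $R>0$. An *index* is a pair $a=(s,p)$ with $1\le p\le\infty$ and $s>(1/p-1/2)_+$. Its ball and maximal risk are
$$\mathcal B_a=B^s_{p,\infty}(R)=\big\{h:\|\beta_{j\cdot}\|_{\ell_p}\le R2^{-j(s+1/2-1/p)}\text{ for all }j\big\},$$
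$$\mathcal R_n(\tilde f,a)=\sup_{h\in\mathcal B_a}\mathbb E\|\tilde f-f\|_G^2.$$
We attach to $a$ the numbers
$$s'=s-\Big(\frac1p-\frac12\Big)_+,\quad d=\Big(\frac1p-s\Big)_+,\quad \theta=\frac{2d}{1-2d},\quad \rho^*=\min\Big(\frac{2s}{2s+1},\,2s'\Big),$$
adding a subscript when needed. They satisfy
$$0\le d<\tfrac12,\qquad \rho^*\le1-2d,\qquad \|\beta_{j\cdot}\|_{\ell_2}\le R2^{-js'}\ \text{ on }\mathcal B_a. \tag{5}$$
The exponent $\rho^*$ is the minimax exponent, its second branch being the phenomenon of [4, 5]. The number $d$ measures how large the functions in the ball can be.

**Proposition 1.** *(i) If $h\in\mathcal B_a$, $2\le q<\infty$ and $qd<1$, then $\|h\|_q\le C/(1/q-d)$, with $C$ independent of $h$ and $q$.*

*(ii) If $d>0$ and $I$ is an arc of length $\omega$, the coefficients of $\mathbf 1_I$ satisfy*
$$2^{j(s+1/2-1/p)}\|\beta_{j\cdot}\|_{\ell_p}\le C2^{-jd}\min(1,2^j\omega)\le C\omega^d.$$

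Thus, when $d>0$, the ball contains plateaus of large height $A$ and width of order $A^{-1/d}$.

**Definition 1.** A *profile* on a set $\mathcal A$ of indices is a family $(\rho_a)_{a\in\mathcal A}$ of nonnegative numbers. A sequence of estimators *attains* it if $\mathcal R_n(\tilde f,a)\le n^{-\rho_a+o(1)}$ for each $a\in\mathcal A$.

## 4 Minimax performances of the procedures

### 4.1 The large variance prior with constant weights

**Theorem 1.** *Let $0<s<1/2$. For every $R,\sigma>0$ and $q_1\ge q_2>0$,*
$$\mathcal R_n(\check f,(s,2))\asymp(\log n)^{-1/(1-2s)}.$$
*The lower bound holds at a single function that does not depend on $n$.*

### 4.2 The rates attainable by local rules

**Theorem 2.** *Let $\mathcal A$ be any nonempty set of indices. A profile $\rho$ on $\mathcal A$ is attained by a coefficientwise rule if and only if, for all $a,b\in\mathcal A$,*
$$\rho_a\le\rho_a^*, \tag{C0}$$
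$$\theta_b\Big(\rho_b+\frac{\rho_a}{2s_a}-1\Big)\le1-\rho_a-\frac{\rho_a}{2s_a}, \tag{C1}$$
$$\theta_b\Big(\rho_b+\frac{\rho_a}{2s'_a}-1\Big)\le1-\rho_a. \tag{C2}$$
*In that case it is attained by the posterior median (3) with $J=J^*$ and*
$$T_j=n^{u(x_j)/2}\log^3n,\qquad 2^j=n^{x_j},\qquad u(x)=\sup_{b\in\mathcal A}\theta_b(\rho_b+x-1)_+. \tag{6}$$

At the level of exponents, therefore, no other slab and no other shrinkage function improves on the Gaussian slab with well-chosen weights. Level-dependent thresholds are classical [9]. Here they must grow like a power of $2^j$.

Condition (C2) follows from (C1) when $p_a\ge2$, but not in general. For example, the minimax profile on $\{(0.6,1),(0.7,1)\}$ satisfies (C1) and violates (C2).

**Theorem 3.** *(i) A profile attained by a block rule of width $n^{o(1)}$ satisfies (C0) and (C1). If $p\ge2$ throughout $\mathcal A$, these rules attain exactly the same profiles as coefficientwise rules.*

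*(ii) Let $0<s<t<1/2$ and $0<\ell<2s/(2s+1)$. If a block rule of width at most $n^\ell$ attains the exponent $2s/(2s+1)$ on $B^s_{2,\infty}(R)$, it attains no larger exponent on $B^t_{2,\infty}(R)$.*

For the scale studied in [14], the conditions reduce to one inequality.

**Corollary 1.** *Let $S\subset(0,\infty)$ and $\rho^*(s)=2s/(2s+1)$. A profile $\rho\le\rho^*$ on the balls $B^s_{2,\infty}(R)$, $s\in S$, is attained by a local rule if and only if*
$$(1-2t)\big(\rho(t)-\rho(s)\big)\le1-\frac{\rho(s)}{\rho^*(s)}\qquad\text{for all }s<t<\tfrac12\text{ in }S. \tag{7}$$
*In particular, a local rule can attain $\rho^*$ if and only if $S$ has at most one point in $(0,1/2)$.*

**Corollary 2.** *Let $0<\kappa\le1$. A local rule can attain $\kappa\rho^*$ on all balls with $p=2$ if and only if $\kappa\le(2+\sqrt2)/4$. It can do so on all balls with $1\le p\le\infty$ if and only if $\kappa\le4/5$.*

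### 4.3 The posterior median with a response-based noise level

**Theorem 4.** *There is a constant $K_0$, depending only on $\psi$, such that for $K\ge K_0$ the estimator $f^\dagger$ attains $\rho^*$ on the set of all indices. Moreover, for every $s>0$ and $p\ge2$,*
$$\mathcal R_n(f^\dagger,(s,p))=O\big((\log n/n)^{2s/(2s+1)}\big).$$

So the conclusion of [14, Theorem 2] holds for $f^\dagger$ at every $s>0$, with no boundedness assumption.

## 5 Discussion

Conditions (C1) and (C2) express a conflict between two demands on the threshold at level $2^j=n^x$. To suppress the noise created by plateaus in $\mathcal B_b$, its square must be at least of order $n^{u-1}$, where $u=\theta_b(\rho_b+x-1)_+$. To retain the signals in $\mathcal B_a$, it must be small at two levels. One is $x=\rho_a/(2s_a)$, where dense signals matter, and the other is $x=\rho_a/(2s'_a)$, where a single coefficient matters. The lower bounds show that rules of arbitrary shape face the same conflict.

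Our negative results do not apply if the balls are intersected with a fixed sup-norm ball. Little unboundedness is needed, however: the proof that $\rho^*$ is unattainable in Corollary 1 uses only functions bounded by $n^\epsilon$, for any given $\epsilon>0$.

Theorems 2 and 3 identify exponents and leave logarithmic factors undetermined. We have not determined whether (C2) is necessary for block rules, nor the smallest block width that permits adaptation.

## 6 Appendix

We take $\sigma=1$. Other values change only constants, and $f^\dagger$ is scale equivariant. The letters $c,C$ denote positive constants independent of $n$, and $n$ is large. Write $\xi_{jk}=\hat\beta_{jk}-\beta_{jk}$.

We use two classical inequalities for the mean $\bar W$ of $n$ independent copies of $W$. Rosenthal's inequality, with the constant from [10], gives for $q\ge2$ and an absolute $C$
$$\|\bar W-\mathbb EW\|_q\le Cq\big(n^{-1/2}\|W\|_2+n^{1/q-1}\|W\|_q\big).$$
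Bernstein's inequality [13, Section 2.2] states that, if $\mathbb E|W|^l\le\frac{l!}2VB^{l-2}$ for all integers $l\ge2$, then
$$\mathbb P(|\bar W-\mathbb EW|\ge z)\le2\exp\Big(-\frac{nz^2}{2(V+Bz)}\Big).$$

At a level with $j\ge0$ and $2^j\le n$, put
$$S_k=\frac1n\sum_i\psi_{jk}(U_i),\qquad Z_k=\frac1n\sum_i\psi_{jk}(U_i)\varepsilon_i,$$
$$\Delta_{kl}=\frac1n\sum_i\psi_{jk}(U_i)\psi_{jl}(U_i)-\mathbf 1_{\{k=l\}}.$$
Given the design, $Z\sim N(0,(\mathrm{Id}+\Delta)/n)$. Since $\mathbb ES_k^2=1/n$ and $\mathbb ES_k^4\le C/n^2$, the Paley–Zygmund and Markov inequalities give constants $c_0,C_0>0$ such that
$$\mathbb P\big(\tfrac12\le\sqrt n|S_k|\le C_0\big)\ge c_0. \tag{8}$$
Each row of $\Delta$ has at most $2N$ entries that are not identically zero. Let $\Omega_{jk}=\{|n\gamma_{jk}^2-1|\le1/2\}$. By (2) and Bernstein's inequality,
$$\mathbb E\Delta_{kl}^2\le C2^j/n,\qquad \mathbb P(\Omega_{jk}^c)\le2e^{-cn2^{-j}}. \tag{9}$$

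**Proof of Proposition 1.** Let $D_jh=\sum_k\beta_{jk}\psi_{jk}$. By (2),
$$\|D_jh\|_q\le C2^{j(1/2-1/q)}\|\beta_{j\cdot}\|_{\ell_q}\le\begin{cases}CR\,2^{j(d-1/q)},&q\ge p,\\ CR\,2^{-js},&q<p.\end{cases} \tag{10}$$
Summing over $j$ gives (i).

For (ii), a coefficient with $j\ge0$ vanishes unless $I_{jk}$ contains an endpoint of $I$. So at most $2N$ coefficients per level are nonzero, and each is at most $C2^{-j/2}\min(1,2^j\omega)$ in absolute value. Since $s+1/2-1/p=1/2-d$, the claim follows. ∎

### 6.1 Lower bounds

Fix a level $j=j_n\ge0$ with $2^j\le n/\log^2n$ and a height $A=A_n\to\infty$. Put $\lambda=A/\sqrt n$ and $r_k(h)=\mathbb E_h(\tilde\beta_{jk}-\beta_{jk})^2$. The next two lemmas compare a constant function $H_0$ with a function $H_1$ carried by level $j$. Both hold uniformly in $k$ and in the rule.

**Lemma 1.** *Let $V$ and the $V_l$ be independent and uniform on $[-1,1]$. Let $\mathcal K$ be a set of positions containing $k$, and put*
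$$H_0\equiv6AV,\qquad H_1=6\lambda\sum_{l\in\mathcal K}V_l\psi_{jl}.$$
*Every coefficientwise rule satisfies $\mathbb Er_k(H_0)+\mathbb Er_k(H_1)\ge c\lambda^2$.*

**Proof.** By (8), (9) and $\mathbb EZ_k^2=1/n$, the event
$$\Big\{\tfrac12\le\sqrt n|S_k|\le C_0,\quad |Z_k|\le\lambda/4,\quad \sum_l|\Delta_{kl}|\le1/24\Big\}$$
has probability at least $c_0/2$. Fix a design and errors in this event. The rule is then a fixed function $\delta$ of $\hat\beta_{jk}$.

Under $H_0$ we have $\beta_{jk}=0$ and $\hat\beta_{jk}=6AS_kV+Z_k$. This variable is uniform on an interval that contains $[\lambda,2\lambda]$ and has length at most $12C_0\lambda$.

Under $H_1$ we have
$$\hat\beta_{jk}=\beta_{jk}+\sum_l\Delta_{kl}\beta_{jl}+Z_k,$$
so $|\hat\beta_{jk}-\beta_{jk}|\le\lambda/2$. Given $(V_l)_{l\ne k}$, the variable $\hat\beta_{jk}$ is uniform on an interval with centre in $[-\lambda/2,\lambda/2]$ and half-length in $[5\lambda,7\lambda]$.

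In both cases, therefore, $\hat\beta_{jk}$ has density at least $c/\lambda$ on $[\lambda,2\lambda]$. Suppose it takes a value $y$ in this interval. If $|\delta(y)|>\lambda/4$, the error under $H_0$ exceeds $\lambda/4$. Otherwise the error under $H_1$ is at least $\lambda/4$, because $\beta_{jk}\ge\lambda/2$. One of these two sets of values $y$ has measure at least $\lambda/2$, which proves the lemma. ∎

For block rules we use as signal the noise that a plateau would produce on an independent design.

**Lemma 2.** *Assume $LA^22^j/n\to0$. Let $S'$ be an independent copy of $(S_l)_l$, and put*
$$H_0\equiv A,\qquad H_1=A\sum_lS'_l\psi_{jl},\qquad F=\{\max_l|S'_l|\le n^{-1/2}\log n\}.$$
*Every block rule of width $L$ satisfies $r_k(H_0)+\mathbb E[r_k(H_1)\mathbf 1_F]\ge c\lambda^2$.*

**Proof.** Let $W=\{l:|l-k|\le L\}$. Put $y=AS'_W+n^{-1/2}\zeta$, where $\zeta$ is an independent standard Gaussian vector. In every dimension,
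$$d_{TV}\big(N(\mu,\Sigma),N(0,\mathrm{Id})\big)\le C\big(\|\mu\|+\|\Sigma-\mathrm{Id}\|_{HS}\big).$$
This is trivial if the Hilbert–Schmidt norm exceeds $1/2$, and otherwise follows from Pinsker's inequality.

Given the design and $S'$, the vector $\hat\beta_W$ is Gaussian with covariance $(\mathrm{Id}+\Delta_{WW})/n$. Its mean is $AS_W$ under $H_0$, and $AS'_W+A(\Delta S')_W$ under $H_1$. By (9) and the independence of $\Delta$ and $S'$,
$$\mathbb E\|\Delta_{WW}\|_{HS}^2+nA^2\,\mathbb E\|(\Delta S')_W\|^2\le CLA^22^j/n\to0.$$
Hence, under $H_0$, the law of $\hat\beta_W$ is within $o(1)$ of that of $y$ in total variation. Under $H_1$, the law of $(S',\hat\beta_W)$ is within $o(1)$ of that of $(S',y)$.

Bernstein's inequality gives $\mathbb P(F^c)\le2ne^{-c\log^2n}$. By (8), the event $F\cap\{|AS'_k|\ge\lambda/2\}$ has probability at least $c_0/2$. On it, one of $|\delta_{jk}(y)|$ and $|\delta_{jk}(y)-AS'_k|$ is at least $\lambda/4$. Transferring these two events to $H_0$ and $H_1$ gives the lower bound $(c_0/2-o(1))\lambda^2/16$. ∎

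**Proof of necessity in Theorems 2 and 3.**

*Step 1: condition (C0).* This holds for all estimators, by standard arguments. Assouad's lemma for the functions $\sum_k\pm cn^{-1/2}\psi_{jk}$, with $2^j\asymp n^{1/(2s+1)}$, gives the lower bound $cn^{-2s/(2s+1)}$. For $p<2$, take also the two functions $\pm R2^{-js'}\psi_{j0}$ with $2Nn\le2^j<4Nn$. With probability at least $1/2$ no $U_i$ falls in $I_{j0}$, which gives the lower bound $cn^{-2s'}$.

*Step 2: choice of level and height.* Suppose that a rule attains $\rho$, so that (C0) holds, but that (C1) or (C2) fails for a pair $(a,b)$. There are two cases.

- *Dense case:* (C1) fails. Put $x_0=\rho_a/(2s_a)$ and $u=1-(2s_a+1)x$.
- *Sparse case:* only (C2) fails, so $p_a<2$. Put $x_0=\rho_a/(2s'_a)$ and $u=1-2s'_ax$.

In both cases $0\le u<\theta_b(\rho_b+x-1)$ at $x=x_0$. In particular $d_b>0$ and $0<x_0\le1$. Choose $x\in(0,x_0)$ so close to $x_0$ that
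$$0<u<\theta_b(\rho_b+x-1). \tag{11}$$
Set
$$j=\lfloor x\log_2n\rfloor,\qquad A=\frac{n^{u/2}}{\log^2n},\qquad \omega=n^{-u/(2d_b)}.$$
By (5) and (11),
$$\frac u{2d_b}<\frac{x-2d_b}{1-2d_b}\le x.$$
So $2^j\omega$ grows like a positive power of $n$.

*Step 3: coefficientwise rules.* By Proposition 1(ii), $H_0\mathbf 1_I\in\mathcal B_b$ for every arc $I$ of length $\omega$. If $I_{jk}\subset I$, then $r_k(H_0\mathbf 1_I)=r_k(H_0)$. This inclusion holds for at least $2^j\omega/2$ consecutive positions $k$. Averaging over the rotations of $I$ by multiples of $2^{-j}$ gives
$$2^{-j}\sum_k\mathbb Er_k(H_0)\le\frac{2\mathcal R_n(\tilde f,b)}{2^j\omega}. \tag{12}$$

In Lemma 1, let $\mathcal K$ be the whole level in the dense case and $\{k\}$ in the sparse case. The choice of $u$ gives $\lambda\log n\le R2^{-j(s_a+1/2)}$ in the dense case and $\lambda\log n\le R2^{-js'_a}$ in the sparse case. Thus $H_1\in\mathcal B_a$. Averaging Lemma 1 over $k$ yields
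$$c\le\frac{\mathcal R_n(\tilde f,b)}{2^j\omega\lambda^2}+\frac{\mathcal R_n(\tilde f,a)}{|\mathcal K|\lambda^2}. \tag{13}$$
The first denominator is $n^{x-1-u/\theta_b+o(1)}$, and $x-1-u/\theta_b>-\rho_b$ by (11). The second is $n^{-\rho_ax/x_0+o(1)}$, and $x<x_0$. So both terms tend to zero, a contradiction.

*Step 4: block rules, dense case.* Suppose that
$$L=o(2^j\omega),\qquad Ln^{-2s_ax}\to0. \tag{14}$$
By the first condition, at least $2^j\omega/2$ positions $k$ have $I_{jl}\subset I$ for all $|l-k|\le L$. Hence (12) still holds. By the second, Lemma 2 applies, and its $H_1$ belongs to $\mathcal B_a$ on $F$. We obtain (13) with $|\mathcal K|=2^j$, and the same contradiction.

Condition (14) holds when $L=n^{o(1)}$, which proves necessity in Theorem 3(i).

For Theorem 3(ii), take $a=(s,2)$, $b=(t,2)$ and $\rho_b>\rho_a=2s/(2s+1)$. Then (C1) fails, $x_0=1/(2s+1)$, and $u\to0$ as $x\uparrow x_0$. Since $\ell<2sx_0<x_0$, condition (14) holds for $L\le n^\ell$ when $x$ is close enough to $x_0$. ∎

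### 6.2 Upper bounds

**Lemma 3.** *Suppose $\nu\ge1/2$ and $\Lambda\ge1$, and put $\lambda=\gamma\sqrt{2\Lambda}$. Then*
$$|M(y)-y|\le2\lambda+(1-\nu)|y|.$$
*Moreover, for $y=\beta+\xi$,*
$$|M(y)-\beta|\le4\big\{\min(|\beta|,\lambda)+(|\xi|-\lambda/4)_+\big\}+(1-\nu)|y|. \tag{15}$$

**Proof.** The value $M(y)$ lies between $0$ and $y$, which gives the first bound when $|y|\le2\lambda$. When $|y|>2\lambda$ we have $\eta\le e^{-1}$. The quantile in $M$ is then at most 1, so $|M(y)-y|\le(1-\nu)|y|+\gamma$.

Let $D$ be the expression in braces. If $|y|\le\lambda$, then $\eta\ge1$ and $M(y)=0$. Also $|\beta|\le\lambda+|\xi|$, so $|\beta|\le5D/4$. If $|y|>\lambda$, then $D\ge3\lambda/4$ and $2\lambda+|\xi|\le9\lambda/4+D\le4D$. The first bound now gives (15). ∎

**Lemma 4.** *Let $(U_i,V_i)$ be i.i.d. with $U_i$ uniform, and let $\xi_{jk}[V]$ be the centred mean of the variables $\psi_{jk}(U_i)V_i$. For $2^j\le n$, $q\ge2$ and $T>0$,*
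$$\sum_k\mathbb E|\sqrt n\,\xi_{jk}[V]|^q\le(Cq)^q2^j\,\mathbb E|V|^q,$$
$$\sum_k\mathbb E\Big(|\xi_{jk}[V]|-\frac T{4\sqrt n}\Big)_+^2\le(Cq)^q\,\mathbb E|V|^q\,\frac{2^jT^{2-q}}n,$$
*where $C$ depends only on $\psi$.*

**Proof.** Let $W=\psi_{jk}(U)V$ and $\mu_k^q=2^j\mathbb E[|V|^q\mathbf 1_{I_{jk}}(U)]$. By (2) and Hölder's inequality, $\|W\|_q\le C2^{j(1/2-1/q)}\mu_k$ and $\|W\|_2\le C\mu_k$. Rosenthal's inequality gives $\|\sqrt n\,\xi_{jk}[V]\|_q\le Cq\mu_k$. Summing over $k$ proves the first bound. The second follows from $(|z|-t)_+^2\le|z|^qt^{2-q}$. ∎

**Lemma 5.** *Suppose $2^J\le n/\log n$ and $T_j^2\ge c\log n$. Uniformly on $\mathcal B_a$, the risk of (3) is at most*
$$C\sum_{j\le J}\sum_k\Big\{\min\Big(\beta_{jk}^2,\frac{T_j^2}n\Big)+\mathbb E\Big(|\xi_{jk}|-\frac{T_j}{4\sqrt n}\Big)_+^2\Big\}+C\Big(2^{-2Js'}+\frac{\log n}n+e^{-cn2^{-J}}\Big).$$
*The same bound holds if $\gamma_{jk}^2$ is replaced by $1/n$ in (3).*

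**Proof.** On $\Omega_{jk}$ we have $T_j^2\le\Lambda\le CT_j^2$. Hence $T_j\le\sqrt n\lambda\le CT_j$, and also $(1-\nu)^2\le C\log n/n$. We apply (15) on this event. Its last term contributes $O(\log n/n)$, because Lemma 4 with $q=2$ gives $\mathbb E\sum_{j\le J}\sum_k\hat\beta_{jk}^2\le C$.

Off $\Omega_{jk}$ we use $|\tilde\beta_{jk}-\beta_{jk}|\le2|\beta_{jk}|+|\xi_{jk}|$. By (9), the terms $\beta_{jk}$ contribute at most $Ce^{-cn2^{-J}}$. Fix $q>2$ with $qd<1$. By Hölder's inequality, Proposition 1(i), Lemma 4 and (9),
$$\sum_k\mathbb E[\xi_{jk}^2\mathbf 1_{\Omega_{jk}^c}]\le\Big(\sum_k\mathbb E|\xi_{jk}|^q\Big)^{2/q}\Big(\sum_k\mathbb P(\Omega_{jk}^c)\Big)^{1-2/q}\le C\frac{2^j}ne^{-cn2^{-J}}.$$
Finally, the levels $j>J$ contribute at most $C2^{-2Js'}$ by (5). With variance $1/n$ the proof is the same, without the exceptional events. ∎

**Lemma 6.** *Assume (C0)–(C2) and define $T_j$ by (6). For each $a\in\mathcal A$ and each constant $C$, uniformly in $h\in\mathcal B_a$ and $2^j\le n$,*
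$$\sum_k\min\Big(\beta_{jk}^2,\frac{T_j^2}n\Big)+\inf_{q\ge2}\Big\{(Cq)^q\,\mathbb E|Y|^q\,\frac{2^jT_j^{2-q}}n\Big\}\le n^{-\rho_a+o(1)}.$$

**Proof.** On $[0,1]$ the function $u$ is convex and nondecreasing. By (5), $0\le u\le1$. Drop the subscript $a$, and put $x=x_j$, $x_-=\rho/(2s)$ and $x_+=\rho/(2s')$. Conditions (C0)–(C2) give $x_-\le x_+\le1$ and
$$u(x_-)\le1-\rho-x_-,\qquad u(x_+)\le1-\rho. \tag{16}$$

Consider the first term. If $x\le x_-$, it is at most $n^{x+u(x)-1}\log^6n\le n^{-\rho}\log^6n$. If $x\ge x_+$, it is at most $R^2n^{-2s'x}\le R^2n^{-\rho}$. If $x_-<x<x_+$, then $p<2$, and it is at most
$$(T_j^2/n)^{1-p/2}\sum_k|\beta_{jk}|^p\le R^pn^{\phi(x)}\log^6n,$$
where $\phi(x)=(1-p/2)(u(x)-1)-ps'x$. By (16) and the identity $1-p/2+ps'=ps$, we have $\phi(x_\pm)\le-\rho$. Since $\phi$ is convex, $\phi(x)\le-\rho$.

Consider the second term. Suppose $d>0$, and let $\epsilon>0$. Fix $q\in(2,1/d)$ with $(q-2)/2\ge1/\theta-\epsilon$. Proposition 1(i) bounds $\mathbb E|Y|^q$, and the definition of $u$ gives
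$$2^jT_j^{2-q}/n\le n^{x-1-u(x)/\theta+\epsilon}\le n^{-\rho+\epsilon}.$$
If $d=0$, then $\mathbb E|Y|^q\le(Cq)^q$ for all $q\ge2$. The choice $q=\log n$ bounds the term by $(C/\log n)^{\log n}\log^6n$, which is smaller than every power of $1/n$. ∎

**Proof of sufficiency in Theorems 2 and 3.** Combine Lemmas 4, 5 and 6 with $J=J^*$. There are $O(\log n)$ levels, and the remainder in Lemma 5 is at most $n^{-\min(2s',1)+o(1)}$. So (3) attains $\rho$.

The version with variance $1/n$ also attains $\rho$, and it is a block rule. Since (C1) implies (C2) when $p_a\ge2$, Theorem 3(i) follows. ∎

**Proof of Corollary 1.** Let $a=(s,2)$ and $b=(t,2)$. If $t\ge1/2$, then $\theta_b=0$ and (C1) follows from (C0). If $t<1/2$, put $e=1-\rho(s)/\rho^*(s)\ge0$. Then (C1) reads
$$\frac{1-2t}{2t}\big(\rho(t)-\rho(s)-e\big)\le e,$$
which is the inequality in (7). It is automatic for $t\le s$, since then $\rho(t)-\rho(s)\le\rho^*(s)-\rho(s)\le e$. The last assertion follows because $\rho^*$ is strictly increasing. ∎

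**Proof of Corollary 2.** For $p=2$, condition (7) becomes $\kappa m\le1-\kappa$, where
$$m=\sup_{0<s<t<1/2}(1-2t)\big(\rho^*(t)-\rho^*(s)\big)=\max_{0<y<1}\frac{y(1-y)}{1+y}=3-2\sqrt2.$$
This is equivalent to $\kappa\le(2+\sqrt2)/4$.

For the full scale, put $y=1-2d_b$. The right sides of (C1) and (C2) are at least $1-\kappa$. By (5), the left sides are at most $(1-y)(\kappa y+\kappa-1)/y$. So both conditions hold when $\kappa y(1-y)\le1-\kappa$, and in particular when $\kappa\le4/5$.

Conversely, take $b=(1/2,4/3)$, for which $\theta_b=1$ and $\rho_b^*=1/2$. Take $a=(s,\infty)$ and let $s\downarrow0$. Then (C1) gives $3\kappa/2-1\le1-\kappa$, that is, $\kappa\le4/5$. ∎

### 6.3 Proof of Theorem 1

Here $d=1/2-s$, $2^J\asymp n/\log n$ and $T_j=T\asymp\sqrt{\log n}$.

*Upper bound.* Choose $l$ with $2^{ld}\asymp T$, so that $2^{-l}\asymp(\log n)^{-1/(1-2s)}$. Let $h'=\sum_{i\le l}D_ih$ and fix $q>1/d$. By (10) and (5),
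$$\mathbb E|h'(U)+\varepsilon|^q\le CT^q2^{-l},\qquad \|h-h'\|_2^2\le CT^22^{-l}.$$
Apply Lemma 4 to $h'(U)+\varepsilon$ with exponent $q$, and to $(h-h')(U)$ with exponent 2. This gives
$$\sum_{j\le J}\sum_k\mathbb E\Big(|\xi_{jk}|-\frac T{4\sqrt n}\Big)_+^2\le C\frac{2^JT^2}n2^{-l}\le C2^{-l}.$$
We also have
$$\sum_j\min\big(2^{-2js},2^j\log n/n\big)\le C(\log n/n)^{2s/(2s+1)}. \tag{17}$$
So all other terms in Lemma 5 are $O(n^{-c})$.

*Lower bound.* Let
$$h=c_1\sum_{l\ge0}2^{ld}\mathbf 1_{[2^{-l-1},2^{-l})}.$$
The sum $\sum_l2^{(l-j)d}\min(1,2^{j-l})$ is bounded in $j$. By Proposition 1(ii), $h\in B^s_{2,\infty}(R)$ when $c_1$ is small.

For a large constant $K'$, take the least $l$ such that $A:=c_12^{ld}\ge K'\sqrt{\log n}$. At least $c2^{J-l}$ positions $k$ have $I_{Jk}\subset[2^{-l-1},2^{-l})$. For each of them, $\beta_{Jk}=0$ and $\hat\beta_{Jk}=AS_k+Z_k$.

Given the design, $Z_k$ is symmetric. By (8) and (9), the event $\Omega_{Jk}\cap\{|\hat\beta_{Jk}|\ge A/(2\sqrt n)\}$ therefore has probability at least $c_0/4$. On it, the first bound of Lemma 3 gives
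$$|\check\beta_{Jk}|\ge(K'/4-C)\sqrt{\log n/n},$$
with $C$ independent of $K'$. For $K'$ large, the risk is thus at least
$$c2^{J-l}\frac{\log n}n\asymp(\log n)^{-1/(1-2s)}.\qquad∎$$

### 6.4 Proof of Theorem 4

Write $J=J^*$. In (4) we have $1-\nu=1/(n+1)$ and $\lambda=Tv_{jk}$, where $T^2=2K\log n+\log(n+1)$. Inequality (15) also holds when $v_{jk}=0$. Put
$$m_{jk}^2=n\,\mathbb Ev_{jk}^2=2^j\,\mathbb E[Y^2\mathbf 1_{I_{jk}}(U)].$$
By (15) and Jensen's inequality, the risk is at most
$$C\sum_{j\le J}\sum_k\Big\{\min\Big(\beta_{jk}^2,\frac{T^2m_{jk}^2}n\Big)+\mathbb E\Big(|\xi_{jk}|-\frac{Tv_{jk}}4\Big)_+^2\Big\}+C(2^{-2Js'}+n^{-2}). \tag{18}$$

*Step 1: reduction to a step function.* Let $\bar h$ be obtained by averaging $h$ on the dyadic cells of length $2^{-J}$. Our assumption on $\psi$, the bounded overlap of supports and (5) give
$$\|h-\bar h\|_2\le\sup_{|z|\le2^{-J}}\|h(\cdot+z)-h\|_2\le C\sum_l\min(1,2^{(l-J)/2})2^{-ls'}\le CJ2^{-J\min(s',1/2)}.$$
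Split $Y=Y'+Y''$, where $Y'=\bar h(U)+\varepsilon$. Define $\xi',v',m'$ from $Y'$ and $\xi'',v''$ from $Y''$, omitting the subscripts $jk$. By Minkowski's inequality $v\ge v'-v''$, so
$$(|\xi|-Tv/4)_+\le(|\xi'|-Tv'/4)_++|\xi''|+Tv''/4.$$
By (2), the last two terms contribute to (18) at most
$$CT^2\frac{2^J}n\|h-\bar h\|_2^2\le n^{-\min(2s',1)+o(1)}.$$

*Step 2: the step function.* Put $\mu^2=\bar h^2+1$. Given $U$, the event $Y'^2\ge\mu^2(U)$ has probability at least $1-\Phi(1)>1/7$. By Chernoff's bound, outside an event of probability at most $ne^{-c\log^2n}$, every cell contains at least $n2^{-J}/9$ such observations. Each $I_{jk}$ is a union of cells, so we then have $v'\ge m'/(3\sqrt n)$.

On $I_{jk}$ we have $\mu^2\le2^{J-j}m'^2$, and $|Y'|\le\mu(U)(1+|\varepsilon|)$. Therefore, for integers $l\ge2$,
$$\mathbb E|\psi_{jk}(U)Y'|^l\le C\,l!\,m'^2(C2^{J/2}m')^{l-2},$$
with $C$ depending only on $\psi$. Since $T^22^J/n\to0$, Bernstein's inequality gives
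$$\mathbb P\big(|\xi'|>Tm'/(12\sqrt n)\big)\le2n^{-cK},$$
with $c$ depending only on $\psi$.

For $K\ge K_0:=2/c$, it follows that $\mathbb P(|\xi'|>Tv'/4)\le Cn^{-2}$. The moment bound also gives $\mathbb E\xi'^4\le Cm'^4/n^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E(|\xi'|-Tv'/4)_+^2\le Cm'^2/n^2.$$
Since $\sum_km'^2\le C2^j$, these terms sum to $O(1/n)$.

*Step 3: the main term.* We have shown that the risk is at most
$$C\sum_{j\le J}\sum_k\min\Big(\beta_{jk}^2,\frac{m_{jk}^2\log n}n\Big)+n^{-\min(2s',1)+o(1)}. \tag{19}$$
For $p\ge2$, the stated rate follows from $\sum_km_{jk}^2\le C2^j$, (5) and (17), because $\min(2s,1)>2s/(2s+1)$.

For a general index $a$, consider the profile $\rho_a^*$ on the one-point set $\{a\}$. It satisfies (C1), whose left side is nonpositive and whose right side is nonnegative. It satisfies (C2), whose left side is at most $\theta\rho^*\le2d\le1-\rho^*$. Let $T_j$ be given by (6) for this profile. For every $q\ge2$,
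$$\min(\beta_{jk}^2,m_{jk}^2/n)\le\min(\beta_{jk}^2,T_j^2/n)+m_{jk}^qT_j^{2-q}/n.$$
Hölder's inequality and (2) give $\sum_km_{jk}^q\le C^q2^j\,\mathbb E|Y|^q$. Lemma 6 now bounds (19) by $n^{-\rho_a^*+o(1)}$. ∎

## References

[1] F. Abramovich, T. Sapatinas and B. W. Silverman (1998). Wavelet thresholding via a Bayesian approach. *J. R. Stat. Soc. B* **60**, 725–749.

[2] F. Autin, D. Picard and V. Rivoirard (2006). Large variance Gaussian priors in Bayesian nonparametric estimation: a maxiset approach. *Math. Methods Statist.* **15**, 349–373.

[3] R. Averkamp and C. Houdré (2005). Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Ann. Statist.* **33**, 2164–2193.

[4] Y. Baraud (2002). Model selection for regression on a random design. *ESAIM Probab. Stat.* **6**, 127–146.

[5] L. Birgé (2004). Model selection for Gaussian regression with random design. *Bernoulli* **10**, 1039–1051.

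[6] T. T. Cai (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27**, 898–924.

[7] T. T. Cai (2008). On information pooling, adaptability and superefficiency in nonparametric function estimation. *J. Multivariate Anal.* **99**, 421–436.

[8] C. Chesneau (2007). Wavelet block thresholding for samples with random design: a minimax approach under the $L^p$ risk. *Electron. J. Stat.* **1**, 331–346.

[9] B. Delyon and A. Juditsky (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3**, 215–228.

[10] W. B. Johnson, G. Schechtman and J. Zinn (1985). Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.* **13**, 234–253.

[11] A. Juditsky and S. Lambert-Lacroix (2004). On minimax density estimation on $\mathbb R$. *Bernoulli* **10**, 187–220.

[12] G. Kerkyacharian and D. Picard (2004). Regression in random design and warped wavelets. *Bernoulli* **10**, 1053–1105.

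[13] P. Massart (2007). *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896, Springer.

[14] T. M. Pham Ngoc (2009). Regression in random design and Bayesian warped wavelets estimators. arXiv:0908.2965. Journal version: *Electron. J. Stat.* **3**, 1084–1112.

[15] P. Reynaud-Bouret, V. Rivoirard and C. Tuleau-Malot (2011). Adaptive density estimation: a curse of support? *J. Statist. Plann. Inference* **141**, 115–139.
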